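# Worst-Case Regulation Reserve Capacity Under Independent Uninterruptible Energy Packets, and the Least Variable Packet Law That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Caramanis and Baillieul price exponentially distributed energy packets so that a pool of duty cycle appliances follows a regulation signal. We determine how much reserve capacity can be gained by changing the price policy, the preference model or the law of the packet length. Packets are uninterruptible, with independent, identically distributed lengths of mean 1. Capacity is the largest reserve for which a large pool can track every signal of amplitude at most 1 and slope at most $v$, over an unbounded horizon, with vanishing relative error. It never exceeds $\bar n/(1+v)$, where $\bar n$ is the baseline load. Assuming that appliances read the price often enough and that the price can admit any fraction of them, we prove the following. (i) The limit is attained exactly by the laws with a nondecreasing renewal density. (ii) These laws have a least element in the convex order, with variance $1-2/e$ and minimum run time $1/e$. (iii) A longer minimum run time $\ell$ costs a fraction of capacity of exact order $\exp(-\pi/\sqrt{2(e\ell-1)})$ as $\ell\downarrow 1/e$. (iv) A maximum run time $L$ costs a fraction $\exp(-eL+O(\log L))$ as $L\to\infty$. (v) With small variance $\sigma^2$, the best capacity is of order $\sigma^2\bar n$.

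## I. Introduction

Wind and solar generation raise the demand for regulation service reserves (RSR), and pools of duty cycle appliances are an inexpensive way to supply them. In the schemes of [1]–[4], an admitted appliance runs for a block of time, called a packet, and the operator controls only the starts. Consumption can be raised quickly, but it falls only as packets expire.

Zhang, Caramanis and Baillieul [1] control the starts with a broadcast price computed by dynamic programming. In their simulation, modeling the evolution of consumer preferences lowers the squared tracking penalty by 9.4%. Their packet lengths are exponential, which makes the model Markovian but suits an appliance poorly. With a ten minute mean, 31% of the packets last less than 3.7 minutes and 5% last more than half an hour. Fixed lengths [2], [4] have neither defect, but Brahma et al. [4] find by simulation that randomizing them improves tracking.

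Two questions remain. How much more reserve could a better policy, preference model or packet law deliver? How regular can the packets be made without giving up reserve?

We answer both for independent, identically distributed packet lengths and worst-case signals of slope at most $v$. Time is measured in mean packet lengths. No scheme of this kind delivers more than $\bar n/(1+v)$, even with advance knowledge of the signal. If the price is read often enough and can admit any fraction of the appliances that read it, exponential packets attain this limit.

The packets themselves can be improved considerably. A *delay exponential* law keeps the whole capacity, removes 73.6% of the variance, and never runs for less than 36.8% of the mean. Our main theorem shows that no further improvement is possible: among all laws with full capacity, it minimizes the expectation of every convex function of the packet length. We also find the cost of stricter run time requirements, with lower bounds over all laws and constructions that match them. The match is up to constants for a minimum run time near $1/e$ or near 1, and up to a factor of order $L$ for a large maximum run time $L$.

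The closest work on packet design is the numerical study [4]. Earlier capacity bounds concern set point control [5] or thermal storage [6] and do not optimize a packet law. The delay exponential law itself is known. Costin and Lebowitz [7] prove that a unit step is a renewal density exactly when it occurs no later than $1/e$. Angstmann, McGann and Xu [8] use the same family in compartment models and compute its variance. The constant $1/e$ is the classical oscillation threshold for delay equations, and Lemma 2 and the first step of Theorem 2 use standard arguments from that theory [9]. The mean load equation (3) is the usual one for infinite server queues [10]. To our knowledge, the characterization of full capacity, the convex order extremality and the loss estimates are new.

Sec. II formulates the problem and derives a capacity formula. Sec. III identifies the laws with full capacity and the least variable one. Sec. IV treats run time constraints. Sec. V evaluates the results at the parameters of [1], and Sec. VI concludes.

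## II. Problem Formulation

### A. State Dynamics

There are $N$ appliances of unit power, of which $i(t)$ are active. The operator has bought a baseline $\bar n=\beta N$, with $0<\beta<1$, and has sold a reserve $R=qN$. It must track $\bar n+Ry(t)$, where the signal belongs to
$$\mathcal Y=\{y:[0,\infty)\to[-1,1]\ :\ y(0)=0,\ |y(t)-y(s)|\le v|t-s|\},\qquad v>0.$$
We take $y'$ to be the upper left derivative, which depends only on the past.

Each idle appliance reads the price at rate $\lambda$. Starts therefore have intensity $\lambda(N-i(t-))p(t)$, where $p(t)$ is the fraction of idle appliances that accept the price. A *policy* is any predictable process $p(t)\in[0,1]$. It may use all temperatures, all remaining run times and the whole future signal.

Every price rule under every preference model yields such a process, so our impossibility results cover all of them. Conversely, when idle temperatures have a known density, as in [1], a threshold price realizes any value of $p(t)$. Our constructions use this freedom and impose no separate thermal storage limit. We also assume
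$$\lambda\Big(1-\beta-\frac{\beta}{1+v}\Big)\ge 2\beta. \tag{1}$$
This condition is needed only for attainability.

At each start, a length $X>0$ is drawn from a fixed law $G$ of mean 1, independently of the past. The packet cannot be interrupted. Define
$$S(t)=\mathbb P(X>t),\qquad Z(t)=\mathbb E(X-t)_+=\int_t^\infty S(u)\,du\qquad(t\ge0),$$
and set $Z(t)=1$ for $t<0$. The pool starts in equilibrium: each appliance is independently active with probability $\beta$, and its remaining time has survival function $Z$.

Convolutions are on $[0,\infty)$, a hat denotes the Laplace transform, $\delta_t$ is a point mass, and $\|\cdot\|$ is total variation. The renewal measure of $G$ is $U=\delta_0+M$, where $M=\sum_{k\ge1}G^{*k}$. We use the identities
$$(\delta_0-G)*U=\delta_0,\qquad S*U=1, \tag{2}$$
and the elementary renewal theorem, $U[0,t]/t\to1$.

Let $Na(t)$ be the expected start intensity, so that $0\le a\le\lambda$. Counting the surviving packets gives
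$$x(t):=\mathbb E\,i(t)/N=\beta Z(t)+(S*a)(t)=\beta+\big(S*(a-\beta)\big)(t). \tag{3}$$

### B. Tracking Cost and Capacity

For a discount rate $r>0$, the normalized tracking penalty is
$$\mathcal E=\int_0^\infty re^{-rt}\,\mathbb E\Big[\Big(\frac{i(t)}N-\beta-qy(t)\Big)^2\Big]dt.$$
Call a Borel function $\phi$ on $[0,\infty)$ *admissible* if it has compact support, $|\phi|\le v$, and $|\int_s^\infty\phi|\le1$ for all $s$. Put
$$C(G)=\sup_{\phi\ \text{admissible}}\int\phi\,dU.$$
Taking $\phi(s)=\pm y'(t-s)1_{[0,t]}(s)$ shows that $|y'*U|\le C(G)$ for every $y\in\mathcal Y$.

Most of our lower bounds come from the following inequality. A *test function* is a function $w(s)=w(0)+\int_0^sw'$, together with a specified bounded, compactly supported Borel version of $w'$. Define
$$\Lambda w=w(\infty)-\int w'\,dM,\qquad D(G)=C(G)-1-v,\qquad K=\max(1,1/v).$$
We call $D(G)$ the *deficit* of $G$.

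**Lemma 1** Every law satisfies $D(G)\ge0$. If $b>0$ and a test function satisfies $0\le w\le b$ and $|w'|\le b$, then
$$\Lambda w\ge-bK\,D(G).$$

*Proof.* Suppose first that $0\le w\le1$, $|w'|\le v$, and $w'=0$ beyond $T_0$. For $T\ge1/v$ let
$$\phi=v1_{\{0\}}+w'1_{(0,T_0]}+\frac{1-w(\infty)}{T}1_{(T_0,T_0+T]}.$$
The integral $\int_s^\infty\phi$ equals $1-w(s)$ for $s\le T_0$ and then decreases linearly to 0. Hence $\phi$ is admissible. As $T\to\infty$, $\int\phi\,dU\to v+1-\Lambda w$, so $\Lambda w\ge-D(G)$. The choice $w=0$ gives the first claim. Applying the inequality to $w/(bK)$ gives the second. $\square$

**Proposition 1** Let $q^*(G)=\beta/C(G)$.

(1) If $q>q^*(G)$, there are $y\in\mathcal Y$ and $c>0$ such that $\mathcal E\ge c$ for every $N$ and every policy.

(2) If $0<q\le q^*(G)$ and condition (1) holds, a causal policy achieves $\mathcal E\le1/(4N)$ for every $y\in\mathcal Y$.

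*Proof.* (1) Choose an admissible $\phi$, supported in some $[0,T)$, with $q\int\phi\,dU>\beta$. Approximate it in $L^1(U+dt)$ by continuous functions bounded by $v$, and multiply by a factor slightly below 1. We may thus assume that $\phi$ is continuous and that $|\int_s^\infty\phi|<1$ for all $s$.

Set $y'(t)=-\phi(T-t)$ on $[0,T]$. Since $|y(T)|<1$, this extends to a $C^1$ signal in $\mathcal Y$. The function $\beta+q\,y'*U$ is continuous and is negative at $T$.

By (3) and Jensen's inequality,
$$\mathcal E\ge c:=\inf_{0\le a\le\lambda}\int_0^\infty re^{-rt}\big(S*(a-\beta)-qy\big)^2dt.$$
The infimum is attained, by weak-* compactness and dominated convergence. If $c=0$, the minimizer satisfies $S*(a-\beta)=qy$. Convolving with $U$ and differentiating gives $a=\beta+q\,y'*U$ almost everywhere. This contradicts $a\ge0$ near $T$.

(2) Put
$$a=\beta+q\,y'*U,\qquad p=\frac{a}{\lambda(1-\beta-qy)}. \tag{4}$$
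Then $0\le a\le2\beta$. Lemma 1 gives $q\le\beta/(1+v)$, so $p\le1$ by condition (1). Because $p$ is deterministic, $i(t)$ has the law of the number active among $N$ independent appliances, and its variance is at most $N/4$. Its normalized mean solves the linear Volterra equation $x=\beta Z+S*(\lambda p(1-x))$. By (2), the unique solution is $x=\beta+qy$. $\square$

We therefore call
$$R^*(G)=Nq^*(G)=\frac{\bar n}{1+v+D(G)} \tag{5}$$
the *capacity* of $G$. A law has *full capacity* if $D(G)=0$. In general, the fraction of capacity lost is $D/(1+v+D)$.

**Remark 1** The objective in [1] combines utility with the expected penalty under a Markov signal. Capacity concerns tracking alone, for all signals that obey the ramp limit. We make no claim about which packet law minimizes the combined objective.

## III. Packet Laws with Full Capacity

### A. Characterization

Suppose that $M$ has density $\nu[0,s]$ for a finite signed measure $\nu$. Equivalently, $\hat U(z)=1+\hat\nu(z)/z$. Fubini's theorem gives $\int\phi\,dU=\phi(0)+\int(\int_s^\infty\phi)\,\nu(ds)$, and hence
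$$C(G)\le v+\|\nu\|. \tag{6}$$

**Theorem 1** Every packet law satisfies $R^*(G)\le\bar n/(1+v)$. Equality holds if and only if $M$ has a nondecreasing density.

*Proof.* The inequality follows from Lemma 1. A nondecreasing renewal density tends to 1 by the renewal theorem. It is therefore $\nu[0,s]$ for a probability measure $\nu$, and (6) gives $D(G)=0$.

Conversely, let $D(G)=0$. Lemma 1 gives $-\int w'\,dM\ge0$ for every smooth $w\ge0$ with compact support in $(0,\infty)$. The distributional derivative of $M$ is then a nonnegative measure, so $M$ has a nondecreasing density. $\square$

The exponential law has renewal density 1, so it has full capacity. The set of laws with full capacity does not depend on $v$.

### B. The Least Variable Law

Let $G$ have full capacity, with $\nu$ as in the last proof. The identity $S*U=1$ becomes $S(t)+\int(1-Z(t-s))\,\nu(ds)=1$. Equivalently,
$$-Z'(t)=\int Z(t-s)\,\nu(ds)\quad(t\ge0),\qquad Z=1\ \text{on }(-\infty,0]. \tag{7}$$
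For a nonnegative function $k$ that vanishes on $(-\infty,0)$, define
$$\Phi k(t)=\int\exp\Big(\int_{t-s}^tk\Big)\nu(ds)\quad(t\ge0),\qquad \Phi k(t)=0\quad(t<0).$$

**Lemma 2** Let $\nu$ be a probability measure on $[0,\infty)$, and suppose that $\Phi k\le k$ for a locally bounded $k$. Then (7) has a unique solution, and it is positive. The function $h=-Z'/Z$, extended by 0 to $t<0$, is nondecreasing and satisfies $h\le k$.

*Proof.* The map $\Phi$ preserves order and sends nondecreasing functions to nondecreasing functions. The iterates $\Phi^n0$ therefore increase to a nondecreasing fixed point $h\le k$. The function $\exp(-\int_0^th)$ solves (7), and Gronwall's inequality gives uniqueness. $\square$

For $\ell>0$, the delay exponential function is
$$F_\ell(t)=\sum_{0\le k\le t/\ell}\frac{(-1)^k(t-k\ell)^k}{k!}.$$
It vanishes for $t<0$, equals 1 on $[0,\ell]$, and satisfies $F_\ell'(t)=-F_\ell(t-\ell)$ for $t>\ell$. Its transform is $1/(z+e^{-z\ell})$.

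Take $\nu=\delta_{1/e}$. The solution of (7) is $Z_*(t)=F_{1/e}(t+1/e)$ for $t\ge-1/e$. Lemma 2 applies with $k=e1_{[0,\infty)}$, so $Z_*>0$ and $h_*=-Z_*'/Z_*$ is nondecreasing, with $1\le h_*\le e$ on $[0,\infty)$. It follows that
$$S_*(t):=-Z_*'(t)=Z_*(t-1/e)=F_{1/e}(t)\qquad(t\ge0)$$
is the survival function of a random variable $X_*\ge1/e$ with mean 1. Denote its law by $G_*$. The transform gives $\operatorname{Var}X_*=1-2/e$ and $\hat U=1+e^{-z/e}/z$. Thus $G_*$ has full capacity.

**Theorem 2** If $X$ has a law with full capacity, then
$$\mathbb E[X-t\mid X>t]\ \ge\ \mathbb E[X_*-t\mid X_*>t]\qquad\text{for all }t\ge0.$$
Consequently $\mathbb E\varphi(X)\ge\mathbb E\varphi(X_*)$ for every convex $\varphi$. In particular, $\operatorname{Var}X\ge1-2/e$, with equality only for $G_*$.

*Proof.* *1) The limiting decay rate.* If $\nu=\delta_0$, then $h=S/Z=1$ on $[0,\infty)$. Otherwise choose $s_0>0$ with $c=\nu[2s_0,\infty)>0$. By (7),
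$$Z(t+s_0)\ge\int_{t+s_0}^{t+2s_0}S\ \ge\ cs_0Z(t).$$
Hence $Z>0$, and $h=S/Z$ is a locally bounded fixed point of $\Phi$. It is nondecreasing by Lemma 2. The last display then gives $e^{-s_0h(t)}\ge cs_0$, so $h$ is bounded.

In both cases $h$ has a finite limit $\theta\ge1$. Monotone convergence in $h=\Phi h$ yields
$$\int e^{\theta s}\,\nu(ds)=\theta. \tag{8}$$

*2) Comparison with $h_*$.* We claim that $k=\min(h_*,\theta)$ satisfies $\Phi k\le k$. Fix $t\ge0$. If $h_*(t)\ge\theta$, the claim at $t$ follows from $k\le\theta$ and (8).

Suppose that $h_*(t)<\theta$. Then $k=h_*$ up to time $t$, so
$$\Phi k(t)=\frac1{Z_*(t)}\int H(e^{\theta s})\,\nu(ds),\qquad H(\xi)=Z_*\big(t-\theta^{-1}\log\xi\big),\quad \xi\ge1.$$
We have $H'(e^{\theta s})=\theta^{-1}e^{-\theta s}S_*(t-s)$ for $s<t$, and $H'(e^{\theta s})=0$ for $s>t$. For almost every $u\in[0,t]$,
$$(\log S_*)'(u)=-h_*(u-1/e)\ge-\theta.$$
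Thus $e^{\theta u}S_*(u)$ is nondecreasing on $[0,t]$, which makes $H'$ nonincreasing. So $H$ is concave. Jensen's inequality, (8), and the bound $(\log\theta)/\theta\le1/e$ give
$$\int H(e^{\theta s})\,\nu(ds)\le Z_*\Big(t-\frac{\log\theta}\theta\Big)\le Z_*(t-1/e)=S_*(t).$$
Hence $\Phi k(t)\le h_*(t)=k(t)$, which proves the claim.

*3) Conclusion.* Lemma 2 gives $h\le h_*$. This is the first assertion, since $1/h(t)=\mathbb E[X-t\mid X>t]$. Integrating gives $Z\ge Z_*$, which for equal means is the convex order. Finally, $\mathbb EX^2=2\int_0^\infty Z$, so equal variances force $Z=Z_*$. $\square$

**Remark 2** Discomfort from overcooling and wear from short cycles can both be modeled as convex costs per packet. By Theorem 2, the best law with full capacity does not depend on how they are weighted.

**Remark 3** The controller for $G_*$ needs only a delay. The start rate in (4) is $\beta+q[y'(t)+y(t)]$ for exponential packets. For $G_*$ it is $\beta+q[y'(t)+y(t-1/e)]$, with $y=0$ at negative times.

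## IV. Capacity Under Run Time Constraints

A compressor may require a minimum run time, and a comfort zone imposes a maximum one. Let $D_{\min}(\ell)$, $D_{\max}(L)$ and $D_{\rm var}(\sigma^2)$ be the infimum of $D(G)$ over laws of mean 1 with $X\ge\ell$, with $X\le L$, and with $\operatorname{Var}X\le\sigma^2$, respectively. The symbol $\asymp$ denotes two-sided bounds with positive constants that depend only on $v$.

### A. Truncated Delay Exponential Packets

For $\ell>1/e$ the function $F_\ell$ changes sign. We cut it off at its first zero.

**Lemma 3** As $\ell\downarrow1/e$, $F_\ell$ has a first positive zero $t_0$, and
$$e\,t_0=\frac{\pi}{\sqrt{2(e\ell-1)}}+O(1),\qquad \eta:=\int_{t_0-\ell}^{t_0}F_\ell\ \asymp\ F_\ell(t_0-\ell)\ \asymp\ e^{-et_0}.$$

*Proof.* See Appendix A.

The delay equation gives $\int_0^{t_0-\ell}F_\ell=1$, so $\int_0^{t_0}F_\ell=1+\eta$.

**Proposition 2** As $\ell\downarrow1/e$, there is a law of mean 1, supported in $[\ell/(1+\eta),\,t_0]$, with deficit $O(\eta)$.

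*Proof.* The function $S_0=F_\ell1_{[0,t_0]}$ is the continuous survival function of a law on $[\ell,t_0]$ with mean $1+\eta$. Almost everywhere on $t>0$,
$$S_0'(t)=-S_0(t-\ell)+g(t),\qquad g(t)=F_\ell(t-\ell)1_{[t_0,t_0+\ell]}(t).$$
The renewal measure of this law therefore has transform
$$\frac1{z\hat S_0}=\frac{z+e^{-z\ell}}{z(1+\hat g)}=1+\frac{\hat\nu}z,\qquad \nu=(\delta_\ell-dg)*\sum_{k\ge0}(-g)^{*k},$$
where $dg$ is the distributional derivative of $g$.

The function $g$ has integral $\eta$. It jumps from 0 to $F_\ell(t_0-\ell)$ and then decreases to 0. By Lemma 3,
$$\|\nu\|\le\frac{1+2F_\ell(t_0-\ell)}{1-\eta}=1+O(\eta).$$
Dividing the packet length by $1+\eta$ restores mean 1 and multiplies $\|\nu\|$ by $1+\eta$. Now apply (6). $\square$

### B. Minimum Run Time

**Theorem 3** For $0<\ell\le1$, $D_{\min}(\ell)=0$ if and only if $\ell\le1/e$. As $\ell\downarrow1/e$,
$$D_{\min}(\ell)\asymp\exp\Big(-\frac{\pi}{\sqrt{2(e\ell-1)}}\Big).$$

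*Proof.* *1) Lower bound.* Let $X\ge\ell$, so that $M$ has no mass below $\ell$, and write $D=D(G)$. For $t\ge\ell$ use the test function
$$w(s)=Z(t-\max(s,\ell))-Z(t-\ell),\qquad w'(s)=S(t-s)1_{[\ell,t]}(s).$$
By (2), $\int w'\,dM=1-S(t)$, so $\Lambda w=S(t)-Z(t-\ell)$. Lemma 1 with $b=1$ gives
$$S(t)\ge Z(t-\ell)-KD. \tag{9}$$
This also holds for $0\le t<\ell$, where $S(t)=Z(t-\ell)=1$.

Take $\ell$ slightly above $1/e$, and let $J=\int_0^{t_0-\ell}F_\ell(t_0-\ell-t)Z(t)\,dt$. Integration by parts and a change of variable give, respectively,
$$\int_0^{t_0}F_\ell(t_0-t)S(t)\,dt=J-Z(t_0),\qquad \int_0^{t_0}F_\ell(t_0-t)Z(t-\ell)\,dt=J+\eta.$$
Integrating (9) against the nonnegative weight $F_\ell(t_0-t)$ therefore yields
$$KD\,(1+\eta)\ge\eta+Z(t_0)\ge\eta.$$
Lemma 3 gives the lower bound. Since $D_{\min}$ is nondecreasing, it is positive for all $\ell>1/e$. The law $G_*$ shows that it vanishes for $\ell\le1/e$.

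*2) Upper bound.* Let $\epsilon=e\ell-1$, and apply Proposition 2 to the value $\ell'$ with $e\ell'-1=\epsilon+\epsilon^2$. The corresponding $\eta'$ is $o(\epsilon^2)$, so $\ell'/(1+\eta')\ge\ell$ for small $\epsilon$. Also $(\epsilon+\epsilon^2)^{-1/2}=\epsilon^{-1/2}+o(1)$, so $\eta'$ has the stated order. $\square$

**Remark 4** The threshold $1/e$ is exact, but the loss just beyond it is smaller than every power of $\ell-1/e$.

### C. Maximum Run Time

**Theorem 4** For every $L\ge1$,
$$D_{\max}(L)\ge\frac{e^{-eL-6}}{K(L+1)}.$$
As $L\to\infty$, $D_{\max}(L)=O(e^{-eL})$.

*Proof.* For the upper bound, Lemma 3 lets us choose $\ell$ with $L-O(1)\le t_0\le L$. Proposition 2 then applies.

For the lower bound, let $X\le L$ and $D=D(G)$. Define
$$A=\int_0^LS(t)e^{et}dt\ge1,\qquad \tau=\frac1A\int_0^LtS(t)e^{et}dt,\qquad \kappa=L+1-\tau\in[1,L+1].$$
Let $f(t)=(\kappa-t)e^{-et}$ for $t\ge0$, and let $V=S*f$, with derivative $V'=f-G*f$. All three functions are taken to vanish at negative times. We have $|f|\le\kappa$, $|V|\le\kappa$ and $|V'|\le2\kappa$, and (2) gives $V'*U=f$. Since $S$ vanishes beyond $L$,
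$$V(u)=Ae^{-eu}(L+1-u)\qquad(u\ge L). \tag{10}$$
We distinguish two cases.

*1) $V\ge0$ on $[0,L]$.* Put $u_0=L+1+2/e$ and $m=Ae^{-eu_0}$. By (10), the minimum of $V$ is $-m$, attained at $L+1+1/e$, and $V'(u_0)=m$. The test function $w(s)=V(u_0-s)+m$ takes values in $[0,2\kappa]$, and
$$\Lambda w=m+(V'*U)(u_0)-V'(u_0)=f(u_0)=-(\tau+2/e)e^{-eu_0}\le-2e^{-eL-6}.$$
Lemma 1 with $b=2\kappa$ gives $\kappa KD\ge e^{-eL-6}$.

*2) $V$ is negative somewhere on $[0,L]$.* Since $V>0$ on $(0,\kappa]$, its first positive zero $u_1$ lies in $(\kappa,L)$. Set
$$V_1=V1_{[0,u_1]},\qquad V_1'=V'1_{[0,u_1]},\qquad f_1=V_1'*U.$$
Then $S*f_1=V_1$, and $f_1=f$ on $[0,u_1]$. For $u>u_1$ we have $f(u)<0$, while Lemma 1 gives
$$f_1(u)=\Lambda[V_1(u-\cdot)]\ge-2\kappa KD.$$
Using (10), $V_1(L)=0$ and $\int S=1$, we obtain
$$e^{-eL}\le V(L)=\int_{u_1}^LS(L-u)\big(f(u)-f_1(u)\big)du\le2\kappa KD.$$

In both cases the bound follows from $\kappa\le L+1$. $\square$

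**Remark 5** Capping an exponential length at $L>1$, with its rate adjusted to keep mean 1, leaves an atom of mass at least $e^{-L}$. Lemma 1 with $w=0$ and $w'=1_{\{L\}}$ gives a deficit of at least $e^{-L}/K$. Truncated delay exponential packets raise the exponent from 1 to $e$, and no law does better.

### D. Nearly Fixed Packets

**Proposition 3** Fixed packets have zero capacity. As $\sigma\downarrow0$ and as $\ell\uparrow1$, respectively,
$$D_{\rm var}(\sigma^2)\asymp\sigma^{-2},\qquad D_{\min}(\ell)\asymp(1-\ell)^{-1}.$$

*Proof.* Write $j=\sqrt{-1}$. Let $y(t)=b\sin2\pi t$, where $b=\min(1,v/(2\pi))$. We have $\widehat{y'}=(1-\hat G)\,\widehat{y'*U}$ and $|y'*U|\le C(G)$. Evaluate the transforms at $z=s+2\pi j$, multiply by $s$, and let $s\downarrow0$. This gives
$$\pi b\le C(G)\,\big|1-\mathbb Ee^{-2\pi j(X-1)}\big|.$$
The last factor is at most $2\pi^2\operatorname{Var}X$. If $X\ge\ell$, it is also at most $2\pi\mathbb E|X-1|\le4\pi(1-\ell)$. This proves both lower bounds and the claim about fixed packets.

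For the upper bounds, let $0<\epsilon\le1/2$, $d=1/(1+\epsilon/2)$ and $\rho=\epsilon/d\le1$. Let $X=d$ with probability $1-\epsilon$, and let $X$ be uniform on $(d,2d)$ otherwise. Then $\mathbb EX=1$, $X\ge1-\epsilon/2$ and $\operatorname{Var}X\le\epsilon/3$. Direct calculation gives
$$Q:=\delta_0-G+\rho S=\big(\delta_0-(1-\epsilon)\delta_d\big)*\big(\delta_0+\rho1_{[0,d)}\big)+\rho\epsilon(1-t/d)1_{[d,2d)}.$$
The product on the right has a convolution inverse of norm at most $1/(\epsilon(1-\epsilon))$, and the last term has norm $\epsilon^2/2$. A Neumann series shows that $Q$ is invertible, with
$$\|Q^{-1}\|\le\frac1{\epsilon(1-3\epsilon/2)}\le\frac4\epsilon.$$
Since $\hat Q=(z+\rho)\hat S$, we have $U=(\delta_0+\rho\,dt)*Q^{-1}$. For admissible $\phi$,
$$\int\phi\,dU=\int\Big(\phi(s)+\rho\int_s^\infty\phi\Big)Q^{-1}(ds)\le\frac{4(v+1)}\epsilon.$$
Take $\epsilon=3\sigma^2$ or $\epsilon=2(1-\ell)$. $\square$

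## V. Numerical Illustration

We combine parameters used in different parts of [1]: a mean packet of ten minutes, one price reading per minute, a signal slope of $1/300$ per second, and a baseline of 10,000 kW for 20,000 appliances. In our units, $\lambda=10$, $v=2$ and $\beta=1/2$, so condition (1) holds.

The limit in Theorem 1 is $\bar n/3\approx3{,}333$ kW. The 2,000 kW reserve simulated in [1] can thus be raised by a factor of $5/3$ under worst-case tracking, and by no more. Table I evaluates the closed forms above.

**Table I. Packet laws with a ten minute mean**

| | Exponential | Delay exponential $G_*$ | Fixed |
|---|---|---|---|
| Capacity, unbounded horizon (kW) | 3,333 | 3,333 | 0 |
| Standard deviation (min) | 10 | 5.14 | 0 |
| Minimum run time (min) | 0 | 3.68 | 10 |
| Packets longer than 30 min | 4.98% | 0.49% | 0 |

## VI. Conclusion

For independent, identically distributed, uninterruptible packets, no price policy or preference model raises the worst-case reserve above $\bar n/(1+v)$. Under the assumptions of Sec. II, the exponential packets of [1] reach this limit. So does the delay exponential law, which is the least variable law that does. Stricter run time requirements cost capacity at the rates given in Sec. IV.

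The bounds in Theorem 4 differ by a factor of order $L$, and closing this gap remains open. Packet laws that adapt to the signal, finite contract horizons and thermal storage limits are natural next steps.

## Appendix A: Proof of Lemma 3

Let $1/e<\ell\le1/2$ and $f(t)=F_\ell(\ell t)$, so that $\hat f(z)=1/(z+\ell e^{-z})$.

*1) Poles.* A pole $z=-\alpha+j\omega$ satisfies
$$\alpha=\ell e^\alpha\cos\omega,\qquad \omega=\ell e^\alpha\sin\omega.$$
There is no real pole, because $\alpha e^{-\alpha}\le1/e$. The second equation excludes $\pi\le|\omega|\le2\pi$. If $|\omega|>2\pi$, it gives $e^\alpha>4\pi$, so $\alpha>2$. For $0<\omega<\pi$ the equations become
$$\alpha=\omega\cot\omega,\qquad \log(e\ell)=1-\omega\cot\omega+\log\frac\omega{\sin\omega}.$$
The last expression increases strictly from 0 to $\infty$ and equals $\omega^2/2+O(\omega^4)$. Hence there is exactly one pair of poles $z_\pm=-\alpha\pm j\omega$ with real part at least $-2$. As $\ell\downarrow1/e$,
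$$0<1-\alpha=O(\omega^2),\qquad \frac\pi\omega=\frac\pi{\sqrt{2(e\ell-1)}}+o(1). \tag{11}$$

*2) Inversion.* At $\ell=1/e$, the only pole with real part at least $-2$ is $-1$. Thus the line $\operatorname{Re}z=-2$ is free of poles for all $\ell\in[1/e,1/2]$. The function $\hat f(z)-1/z$ is $O(|z|^{-2})$, uniformly in $\ell$, on this line and for large $|z|$ in any fixed strip to its right.

Shift the inversion contour for $f-1$ to this line. The residue at 0 cancels the constant, and the residues at $z_\pm$ are $e^{z_\pm t}/(1+z_\pm)$. Uniformly in $\ell$ and $t>0$, we obtain
$$e^{\alpha t}f(t)=\frac2\varrho\sin(\omega t+\psi)+O(e^{-t}), \tag{12}$$
where $\varrho=|1+z_+|\sim\omega$ and $\psi=\arctan((1-\alpha)/\omega)$ is positive and $O(\omega)$.

*3) The first zero.* Put $t_1=(\pi-\psi)/\omega=\pi/\omega+O(1)$. Fix $T\ge1$ so that the error in (12) is at most 1 for $t\ge T$. As $\ell\downarrow1/e$:

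- On $[0,T]$, $f(t)$ converges uniformly to $S_*(t/e)>0$.
- On $[T,t_1-1]$, the main term of (12) is at least $2\sin\omega/\varrho\to2$, so $f>0$.
- For $t=t_1+u$ with $|u|\le2$, (12) equals $-2u+o(1)$ uniformly.

The first zero of $f$ is therefore $t_0/\ell=t_1+o(1)$. Since $e\ell=1+O(\omega^2)$, this gives $et_0=\pi/\omega+O(1)$.

The delay equation gives $\eta=-F_\ell(t_0+\ell)$. Evaluating (12) at $t_0/\ell\pm1$ shows that both $\eta$ and $F_\ell(t_0-\ell)$ are $\asymp e^{-\alpha t_1}\asymp e^{-\pi/\omega}$. Together with (11), this proves the lemma. $\square$
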